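# A SQUARE ROOT LAW FOR MAXIMIN PROBLEMS WITH MANY SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how often the blocks of a decomposable maximin problem must be solved. There are $m$ linking variables, confined to a convex body in the unit ball, and $N$ blocks. Each block is a black box that returns one cut for a concave 1-Lipschitz function. The best cutting plane algorithms reach accuracy $\varepsilon$ by solving every block $O(m\ln(N/\varepsilon))$ times. We give a randomized algorithm that replaces $m$ by $\sqrt m$, apart from a logarithmic factor and an overhead that is negligible when $N$ is large. A lower bound shows that the square root is optimal. If $m$ is large, $N$ exceeds a fixed power of $m$, and $\exp(-\sqrt{m/\ln N})\le\varepsilon\le1/N$, then the randomized complexity on the unit ball is $N\sqrt m\ln(1/\varepsilon)$ up to powers of $\ln N$. Variational inequalities do not share this saving. For a sum of $N$ monotone maps, even linear ones, order $Nm$ evaluations are necessary at an accuracy that is inverse polynomial in $N$ and $m$.

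## 1. INTRODUCTION

The methods of Kelley (1960), Dantzig and Wolfe (1960) and Benders (1962) alternate between a master problem and a subproblem that supplies a cut. Lawphongpanich and Hearn (1991) treated these methods, together with their analogue for variational inequalities (VIs), as one algorithm for a maximin problem. For difficult subproblems they proposed cuts obtained without solving the subproblem completely. Their convergence analysis leaves two questions open. How much subproblem work can be avoided? Is the answer the same for mathematical programs (MPs) as for VIs?

We consider these questions when the subproblem splits into $N$ independent blocks linked by $m$ variables. Solving every block at one point is called a *pass*. The center of gravity method needs $O(m\ln(N/\varepsilon))$ passes. At high accuracy, an algorithm that makes only full passes needs order $m\ln(1/\varepsilon)$ of them, even if just one block is nonzero (Nemirovski and Yudin, 1983).

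Better bounds are known in other settings. Dong et al. (2022) exploit blocks that depend on few linking variables. Woodworth and Srebro (2016) give dimension-free bounds for sums, which are polynomial in $1/\varepsilon$ in the nonsmooth case. Lee and Sidford (2014) solve linear programs in a number of iterations governed by the square root of the rank, but use the constraints explicitly. Fomin and Gasnikov (2026) study the complementary issue of how accurately the inner problem must be solved. For general black box blocks at high accuracy, we know of no earlier bound that is sublinear in $m$ per block.

Let $\Lambda=\ln(Nm/\varepsilon)$, and call one solution of one block a *call*. Under the normalization of Section 2, this paper proves the following.

(i) A randomized algorithm solves the maximin problem with $O(\sqrt m\,\Lambda\ln(Nm\Lambda))$ passes and $N^{2/3}(m\Lambda)^{O(1)}$ further calls (Theorem 6).

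(ii) In the parameter range stated in the abstract, every randomized algorithm needs $\Omega(N\sqrt{m/\ln N}\,\ln(1/\varepsilon))$ calls. Thus (i) is optimal there within a factor $O((\ln N)^{3/2})$ (Theorem 8 and Corollary 9).

(iii) For a VI defined by $N$ bounded monotone maps, with $m$ even and large, every randomized algorithm needs $\Omega(Nm)$ calls once $\varepsilon\le c/(Nm^7)$, where $c>0$ is an absolute constant (Theorem 11).

The algorithm draws on several known ideas. Its schedule is that of simulated annealing (Kalai and Vempala, 2006), viewed as path following with the entropic barrier (Bubeck and Eldan, 2015; Abernethy and Hazan, 2016). Its step is a proximal Newton step, as in Tran-Dinh et al. (2014). A uniform sample is used to identify the important terms, as in Clarkson (1995) and Cohen et al. (2015), and old cuts serve as control variates, as in Johnson and Zhang (2013).

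Annealing the whole objective would cost polynomially many passes at each temperature. The new point is to anneal only a random sample of the blocks. Logarithmically many passes then reveal which of the remaining blocks matter anywhere in the region where the next step is taken.

Section 2 states the problem and its instances. Section 3 presents the algorithm with its convergence proof. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. INSTANCES OF SEPARABLE MAXIMIN PROBLEMS

Let $m,N\ge2$ and $0<\varepsilon\le1/2$. The separable maximin problem is

$$w^*=\max_{u\in U}L(u),\qquad L=\sum_{i=1}^NL_i,\qquad L_i(u)=\min_{x\in X_i}\{f_i(x)+u\cdot g_i(x)\}.\tag{P}$$

The set $U\subset R^m$ is known, convex and compact. It lies in the Euclidean unit ball and contains a known ball of radius $\varepsilon$. Each $X_i$ is compact, $f_i$ and $g_i$ are continuous, and $|g_i|\le1$.

A call to block $i$ at $u$ returns $f_i(x)$ and $g_i(x)$ for some minimizer $x$. Nothing else is known about the blocks, and an algorithm must work whichever minimizer is returned. A point $u\in U$ is an *$\varepsilon$-solution* if $L(u)\ge w^*-\varepsilon$. Only calls are counted.

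The first instance is the Lagrangian dual, with bounded multipliers, of

$$\min\Big\{\sum_if_i(x_i):\ \sum_ig_i(x_i)\le0,\ x_i\in X_i\Big\}.$$

Here a call solves one pricing problem. The second is Benders decomposition of a two-stage linear program with $m$ first-stage variables and $N$ scenarios whose dual feasible sets are bounded. Up to sign and scale, $L_i$ is the cost in scenario $i$.

The last instance is a VI on $U$ with $F=\sum_iF_i$, where each $F_i$ is continuous and monotone and $|F_i|\le1$ on $U$. A call returns one value $F_i(u)$. The maximin form of the VI has

$$L(u)=\min_{x\in U}F(x)\cdot(x-u),\qquad w^*=0,\tag{1}$$

and $\varepsilon$-solutions are defined as before. This is not a special case of (P), but cutting plane methods solve it with the same $O(m\Lambda)$ passes (Nemirovski et al., 2010).

For (P) it is convenient to minimize $\varphi=\sum_i\varphi_i$, where $\varphi_i=-L_i$. Each $\varphi_i$ is convex and 1-Lipschitz on $R^m$, and a call gives its value and one subgradient. Throughout, $|x|_M=(x\cdot Mx)^{1/2}$, and "poly" denotes a quantity bounded by $(m\Lambda)^{O(1)}$.

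## 3. THE PARTIAL SUBPROBLEM ALGORITHM

We use four published facts. In the first three, $u$ has a log-concave density $\mu$ on $R^m$ with mean $z$ and covariance $\Sigma$.

(a) If $X$ is an affine function of $u$ with mean 0 and variance 1, then $\Pr(X\ge t)\ge1/e-t$ and $\Pr(|X|>t)\le e^{1-t}$ for $t\ge0$ (Lovász and Vempala, 2007, Section 5).

(b) $E[\ln\sup\mu-\ln\mu(u)]\le m$ (Bobkov and Madiman, 2011b).

(c) $\Pr(|\ln\mu(u)-E\ln\mu(u)|\ge t\sqrt m)\le2e^{-ct}$ for $t>0$, with an absolute constant $c>0$ (Bobkov and Madiman, 2011a).

(d) Let $\psi$ be convex and $G$-Lipschitz. The density proportional to $e^{-\psi}$ on $U$ can be sampled within total variation distance $\zeta$ using a number of evaluations of $\psi$ that is polynomial in $m$, $1/\zeta$ and $\ln((2+G)/\varepsilon)$ (Lovász and Vempala, 2006, 2007).

The first lemma is the source of the saving. With constant probability, the value of a convex function at one random point bounds that function on a whole ellipsoid.

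**Lemma 1:** Let $\mu\propto e^{-\psi}$ on $U$, with $\psi$ convex on $R^m$, and let $|y-z|_{\Sigma^{-1}}\le1/10$. Then

(i) $y\in U$;

(ii) $\Pr(r(u)\ge r(y))\ge1/4$ for every convex $r:R^m\to R$;

(iii) $\psi(y)\le\min_U\psi+4m$.

*Proof:* By (a), every closed halfspace containing $y$ has probability at least $1/e-1/10>1/4$. Hence $y$ cannot be strictly separated from $U$, which gives (i). If $s$ is a subgradient of $r$ at $y$, then $r(u)\ge r(y)$ whenever $s\cdot(u-y)\ge0$, which gives (ii). The variable $\psi(u)-\min_U\psi$ is nonnegative and, by (b), has mean at most $m$. Applying (ii) to $\psi$ gives (iii). □

**Lemma 2:** Let $\sigma$ be at most a small absolute constant, $|a|_\Sigma\le\sigma$ and $0\le\gamma\le\sigma^2/\sqrt m$. The mean $z'$ and covariance $\Sigma'$ of the density $\mu'\propto(e^{a\cdot u}\mu(u))^{1+\gamma}$ satisfy

$$|z'-z-\Sigma a|_{\Sigma^{-1}}=O(\sigma^2),\qquad\tfrac12\Sigma\preceq\Sigma'\preceq2\Sigma.$$

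*Proof:* After an affine change of variables, $z=0$ and $\Sigma=I$. Then $\mu'/\mu=e^\xi/Ee^\xi$, where

$$\xi=(1+\gamma)\,a\cdot u+\gamma(\ln\mu(u)-E\ln\mu(u)).$$

This variable has mean zero. By (a) and (c), $\xi/\sigma$ has an exponential tail with absolute constants, and $\xi-a\cdot u$ has norm $O(\sigma^2)$ in $L^2(\mu)$. Since $|e^\xi-1-\xi|\le\xi^2e^{|\xi|}$, it follows that

$$\mu'/\mu=1+a\cdot u+\chi,\qquad\|\chi\|_{L^2(\mu)}=O(\sigma^2).$$

Let $v$ be a unit vector. By (a), $v\cdot u$ has a bounded fourth moment under $\mu$. The Cauchy-Schwarz inequality then shows that under $\mu'$ it has mean $v\cdot a+O(\sigma^2)$ and second moment $1+O(\sigma)$. Both claims follow. □

Let $\delta\le1/20$ be a small absolute constant, to be fixed in Lemma 5, and let $C_1$ be a large constant depending only on $\delta$. Put

$$\eta=\delta^2,\qquad\gamma=\eta/\sqrt m,\qquad\rho=N^{-1/3},\qquad\beta_0=\delta^2/(4N).$$

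Let $T$ be the least integer with $\beta_0(1+\gamma)^{T-1}\ge8m/\varepsilon$, so that $T=O(\sqrt m\,\Lambda)$. Let $J=\lceil4\ln(200NT)\rceil$.

**The Partial Subproblem (PS) Algorithm**

**Step 0:** Put each block in a set $S$ independently with probability $\rho$. Write $h=\sum_{i\in S}\varphi_i$ and $q=\sum_{i\notin S}\varphi_i$. Set $\beta=\beta_0$ and $\theta=0$.

**Step 1:** Let $\mu\propto\exp(\theta\cdot u-\beta h(u))$ on $U$. Estimate its mean and covariance from samples, and call the estimates $c$ and $H$. Write $\|\cdot\|=|\cdot|_{H^{-1}}$ and
$$\mathcal E=\{y:\|y-c\|\le1/20\}.$$

**Step 2:** Draw $u^1,\dots,u^J$ independently from $\mu$, and make a pass at each of $c,u^1,\dots,u^J$. Let $\ell_i$ be the cut (affine minorant) of $\varphi_i$ obtained at $c$, and let $r_i=\varphi_i-\ell_i\ge0$. Set
$$t_i=\min\{1,\ 1/N+\beta\max_jr_i(u^j)\},\qquad V=\sum_it_i,\qquad Q=C_1Vm\Lambda.$$

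**Step 3:** Select each $i\notin S$ independently with probability $\pi_i=\min\{1,Qt_i\}$, and define
$$\tilde q=\sum_{i\notin S}\ell_i+\sum_{i\text{ selected}}r_i/\pi_i.$$

**Step 4:** If $\beta\ge8m/\varepsilon$, return a point that minimizes $h+\tilde q$ on $\mathcal E$ within $\varepsilon/4$. Otherwise, find a point $y$ that solves the master problem
$$\min_{y\in\mathcal E}\ \beta\tilde q(y)+\theta\cdot y+\tfrac12\|y-c\|^2$$
within $\eta^2$. Replace $\theta$ by $(1+\gamma)(\theta+H^{-1}(y-c))$ and $\beta$ by $(1+\gamma)\beta$. Go to Step 1.

The algorithm makes $T$ iterations, and only Step 2 involves all the blocks. In Step 4, every block that is neither in $S$ nor selected is represented by its old cut.

In Lemmas 3-5 we assume that all samples are exact and that in every iteration

$$|c-z|_{\Sigma^{-1}}\le\eta,\qquad(1-\eta)\Sigma\preceq H\preceq(1+\eta)\Sigma.\tag{2}$$

Lemma 1 then applies to every $y\in\mathcal E$. In particular, $\mathcal E\subset U$. Theorem 6 removes both assumptions.

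**Lemma 3:** Except on an event of probability $0.01$, $\beta|\tilde q-q|\le\eta^2$ on $\mathcal E$ in every iteration.

*Proof:* Fix an iteration and condition on everything before its Step 2. Apply Lemma 1(ii) to a maximizer of $r_i$ on $\mathcal E$. Except with probability $N(3/4)^J\le1/(200T)$,

$$\max_{\mathcal E}r_i\le\max_jr_i(u^j)\quad\text{for all }i.$$

Suppose this holds, and fix $y\in\mathcal E$. The error $\beta(\tilde q(y)-q(y))$ is a sum of independent terms of mean zero, one for each $i\notin S$ with $\pi_i<1$. For such $i$ we have $t_i<1$, and hence $0\le\beta r_i(y)\le t_i$. The corresponding term is at most $1/Q$ in absolute value and has variance at most $t_i/Q$. Since $V\ge1$, Bernstein's inequality gives

$$\Pr\big(\beta|\tilde q(y)-q(y)|>\eta^2/2\big)\le2\exp\Big(-\frac{\eta^4Q}{12V}\Big)=2\exp(-C_1\eta^4m\Lambda/12).$$

Because $\pi_i\ge1/N$, the function $\beta(\tilde q-q)$ is $2\beta N^2$-Lipschitz. Also $\beta\le16m/\varepsilon$. It therefore suffices to bound the error by $\eta^2/2$ on a net of $\mathcal E$ with $\exp(O(m\Lambda))$ points. For large $C_1$, this fails with probability at most $1/(200T)$. Summing over the iterations completes the proof. □

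The next lemma shows that few blocks need to be selected. The density $\mu$ is concentrated where the blocks in $S$ are nearly affine, and the randomness of $S$ transfers this property to almost all other blocks.

**Lemma 4:** Except on an event of probability $0.02$, $V\le\mathrm{poly}/\rho$ in every iteration.

*Proof:* Let $A=200JTm$ and $\tau=1/(20A)$. For any $c$ and $u$ in the unit ball, put $b=c-\tau(u-c)$ and

$$d_i(c,u)=\varphi_i(u)-\varphi_i(c)+\frac{\varphi_i(b)-\varphi_i(c)}{\tau}.$$

Adding an affine function to $\varphi_i$ does not change $d_i$. Subtracting a cut at $c$ therefore gives

$$d_i(c,u)=r_i(u)+r_i(b)/\tau\ge r_i(u)\ge0.$$

Define $D(c,u)=\sum_i\min\{1,\beta d_i(c,u)\}$, and let $D_S(c,u)$ be the same sum restricted to $S$.

For fixed $c$, $u$ and $\beta$, the Chernoff bound gives $\Pr(D_S<\rho D/2)\le e^{-\rho D/8}$. Both sums are $O(N\beta/\tau)$-Lipschitz in $(c,u)$, so a fixed net of $\exp(O(m\Lambda))$ pairs determines them within 1. The $T$ values of $\beta$ are fixed in advance. A union bound shows that, with probability at least $0.99$,

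$$\rho D(c,u)\le2D_S(c,u)+O(m\Lambda)\tag{3}$$

for all $c$ and $u$ in the unit ball and all these values of $\beta$. In particular, (3) holds at points that depend on $S$.

In a given iteration, let $\psi(u)$ be $\beta h(u)-\theta\cdot u$ minus its minimum on $U$. Then $E\psi(u^j)\le m$ by (b), and $E|u^j-z|^2_{\Sigma^{-1}}=m$. By Markov's inequality, except with probability $0.01$, both $\psi(u^j)$ and $|u^j-z|^2_{\Sigma^{-1}}$ are at most $A$ for all $j$ in all iterations. By (2), $\|u^j-c\|\le A$, so the corresponding point $b$ lies in $\mathcal E$. Using $\psi(c)\ge0$ and Lemma 1(iii), we obtain

$$D_S(c,u^j)\le\beta\sum_{i\in S}d_i(c,u^j)=\psi(u^j)-\psi(c)+\frac{\psi(b)-\psi(c)}\tau\le A+\frac{4m}\tau.$$

Since $V\le1+\sum_jD(c,u^j)$, the result follows from (3). □

**Lemma 5:** If $\delta$ is small enough and the conclusion of Lemma 3 holds, then PS returns an $\varepsilon$-solution.

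*Proof:* In each iteration let

$$p=\operatorname*{argmin}_{u\in U}\Big\{\beta q(u)+\theta\cdot u+\tfrac12\|u-c\|^2\Big\}.\tag{4}$$

With $\bar\theta=\theta+H^{-1}(p-c)$, the optimality condition for (4) says that

$$p\text{ minimizes }\beta q(u)+\bar\theta\cdot u\text{ on }U.\tag{5}$$

We show by induction that $\|p-c\|\le\delta$. The constants hidden in $O(\cdot)$ in this proof do not depend on $\delta$.

In the first iteration, comparing $p$ with $c$ in (4) gives $\frac12\|p-c\|^2\le2N\beta_0=\delta^2/2$.

Suppose that the claim holds in some iteration, and let primes denote the next one. Then $p\in\mathcal E$, so the point $y$ of Step 4 solves (4) within $3\eta^2$. Strong convexity gives $\|y-p\|\le3\eta$. Hence $a=H^{-1}(y-c)$ satisfies $|a|_\Sigma\le2\delta$.

The next density is proportional to $(e^{a\cdot u}\mu)^{1+\gamma}$, so Lemma 2 applies with $\sigma=2\delta$. Together with (2), it shows that the norms $\|\cdot\|$ and $\|\cdot\|'$ agree within a factor of 2. It also shows that consecutive points in the list

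$$c',\quad z',\quad z+\Sigma a,\quad c+Ha=y,\quad p$$

are at distance $O(\delta^2)$ in either norm. Thus $\|p-c'\|'=O(\delta^2)$.

Let $e=(1+\gamma)H^{-1}(y-p)$, so that $|e|_{H'}=O(\delta^2)$ and $\theta'-e=(1+\gamma)\bar\theta$. By (5), $p$ minimizes $\beta'q(u)+(\theta'-e)\cdot u$ on $U$. Likewise $p'$ minimizes $\beta'q(u)+(\theta'+H'^{-1}(p'-c'))\cdot u$. Comparing the two points in both problems and adding gives

$$\big(e+H'^{-1}(p'-c')\big)\cdot(p'-p)\le0.$$

Therefore $\|p'-p\|'\le|e|_{H'}+\|p-c'\|'$, and so $\|p'-c'\|'=O(\delta^2)$. This is at most $\delta$ when $\delta$ is small, which completes the induction.

Now consider the last iteration and the density proportional to $\exp(\bar\theta\cdot u-\beta h(u))$ on $U$. Apply Lemma 2 with $a=H^{-1}(p-c)$ and $\gamma=0$. It shows that $p$ lies within $O(\delta^2)\le1/10$ of the mean of this density, in the norm of its inverse covariance. By Lemma 1(iii),

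$$\beta h(p)-\bar\theta\cdot p\le\beta h(u)-\bar\theta\cdot u+4m\qquad\forall u\in U.$$

Adding the inequality expressed by (5) gives $\varphi(p)\le\min_U\varphi+4m/\beta$. Since $p\in\mathcal E$, the returned point has error at most $4m/\beta+2\eta^2/\beta+\varepsilon/4\le\varepsilon$. □

**Theorem 6:** PS can be implemented so that it returns an $\varepsilon$-solution of (P) with probability at least $0.9$, using $O(\sqrt m\,\Lambda\ln(Nm\Lambda))$ passes and $N^{2/3}(m\Lambda)^{O(1)}$ further calls. In particular, the total number of calls is

$$O\big(N\sqrt m\,\Lambda\ln(Nm\Lambda)\big)+(m\Lambda)^{O(1)}.$$

*Proof:* The number of passes is $(J+1)T$. By (a) and Chebyshev's inequality, $O(m^2T/\eta^2)$ exact samples per iteration give (2) throughout, except with probability $0.01$.

The expected size of $S$ is $N^{2/3}$. Under the conclusion of Lemma 4, the expected number of blocks selected in an iteration is at most $QV\le N^{2/3}\mathrm{poly}$. By Markov's inequality, except with probability $0.02$, every evaluation of $h$ or $\tilde q$ takes at most $N^{2/3}\mathrm{poly}$ calls. It remains to show that poly such evaluations suffice.

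For this we bound $G=|\theta|+\beta N$, a Lipschitz constant of $\ln\mu$ on $U$. Let $s=1/(10(m+G))$ and $v\in U$. The image of $\mu$ under the map $u\mapsto(1-s)u+sv$ has density at most $(1-s)^{-m}e^{2Gs}\mu\le2\mu$. For $a=H^{-1}(y-c)$, taking the mean of $a\cdot(u-z)$ under this image gives

$$s\,|a\cdot(v-z)|\le2E|a\cdot(u-z)|\le2|a|_\Sigma\le2.$$

Letting $v$ range over a ball of radius $\varepsilon$ gives $|a|\le20(m+G)/\varepsilon$. So $m+G$ grows by a factor $O(1/\varepsilon)$ per iteration, and $\ln(m+G)=O(T\Lambda)$ throughout.

The algorithm draws poly samples in all. By (d), each can be generated with poly evaluations of $h$, accurately enough that the whole run can be coupled to a run with exact samples except with probability $0.01$. The problems in Step 4 are convex, and their objectives vary by at most $\exp(\mathrm{poly})$ on $\mathcal E$. The ellipsoid method solves each of them with poly evaluations (Nemirovski and Yudin, 1983).

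Stop the algorithm if it exceeds the resulting budget. The failure probabilities here and in Lemmas 3 and 4 sum to less than $0.1$, and Lemma 5 applies outside these events. The last claim follows from $N^{2/3}P\le N+P^3$ for $P\ge0$. □

## 4. LIMITS ON THE WORK THAT CAN BE SAVED

The two bounds below apply to every randomized algorithm, with no restriction on its computation or on the blocks that it calls.

### 4.1 Mathematical Programs

The hard instance is a chain of affine functions, each hidden in a random block. Chains of hidden directions go back to Nemirovski (1994), and Woodworth and Srebro (2016) distribute chains among the terms of a sum. Every block also contains a common penalty, which adapts the wall function of Bubeck et al. (2019). The penalty conceals all links beyond the next one. The chain decays geometrically, and this produces the factor $\ln(1/\varepsilon)$.

Let $0<\kappa\le1/4$, let $1\le K\le1/(4\kappa^2)$, and let $v_1,\dots,v_K$ be orthonormal. For $0\le s\le K$ define

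$$Y_s=\{y:|y|\le1,\ v_t\cdot y\le\kappa\text{ for }t\le s\},\qquad P_s(u)=\max\Big\{0,\ \max_{y\in Y_s}y\cdot u-1\Big\}.$$

Let $y_s(u)$ be the maximizer of least norm in $Y_s$. The penalty is $P=P_K$. Define the affine functions

$$R_t(u)=1-\kappa\sum_{j\le t}v_j\cdot u,\qquad D_t(u)=2R_{t-1}(u)-v_t\cdot u.$$

The links are $a_1=D_1$ and, for $1\le t<K$,

$$a_{t+1}=D_{t+1}-(1+2\kappa)D_t=(v_t-v_{t+1})\cdot u-4\kappa R_{t-1}.\tag{6}$$

With $\lambda=1-2\kappa$, we also have

$$R_0=1,\qquad R_t=\lambda R_{t-1}+\kappa D_t.\tag{7}$$

Given distinct indices $i_1,\dots,i_K$, set $\Phi_{i_t}=\max\{P,a_t\}$, and set $\Phi_i=P$ for all other $i$. Each $\Phi_i$ is the maximum of a compact family of affine functions with slopes of norm at most 2. A call returns the first active function in the following order: zero, the affine piece of $P$ with slope $y_K(u)$, the link.

Let $\Phi=\sum_i\Phi_i\ge0$. At $u^*=\sum_t2\lambda^{t-1}v_t$ every $D_t$ vanishes, and $y\cdot u^*\le\sum_t2\kappa\lambda^{t-1}\le1$ for $y\in Y_K$. Hence $\Phi(u^*)=0$. Also $|u^*|\le2\sqrt K$.

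Let $\omega$ denote the distance from $u$ to the span of $v_1,\dots,v_s$. Call $u$ *$s$-typical* if

$$|v_t\cdot u|\le\kappa\omega\quad\text{and}\quad v_t\cdot y_s(u)\le\kappa\qquad\text{for all }t>s.$$

**Lemma 7:** Let $u$ be $s$-typical. Then

(i) $P(u)=P_s(u)$ and $y_K(u)=y_s(u)$;

(ii) $a_t(u)\le P(u)$ for $t\ge s+2$;

(iii) if $s<K$, then $\Phi(u)\ge\frac14e^{-6\kappa K}$.

*Proof:* Part (i) holds because $y_s(u)\in Y_K\subset Y_s$. In the rest of the proof all functions are evaluated at $u$.

Let $n$ be the unit vector along the component of $u$ orthogonal to $v_1,\dots,v_s$, with $n=0$ if $\omega=0$. Since $\kappa^2K\le1/4$, the vector $\kappa\sum_{j\le s}v_j+\frac34n$ belongs to $Y_s$. By (i), this gives $R_s\ge\frac34\omega-P$. Typicality then gives

$$R_t\ge R_s-\kappa^2K\omega\ge\omega/2-P\qquad\text{for }t\ge s.\tag{8}$$

For $t>s$, (6) and (8) yield $a_{t+1}\le2\kappa\omega-4\kappa(\omega/2-P)\le P$, which proves (ii).

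For (iii), note that $P\le\Phi$ and $\sum_t\max\{a_t,0\}\le\Phi$. By (8), $v_K\cdot u\le\omega/4\le(R_{K-1}+P)/2$ and $R_{K-1}\ge-P$. Therefore

$$D_K\ge\tfrac32R_{K-1}-\tfrac12P\ge-2\Phi.\tag{9}$$

Solving (6) backward gives $D_t\ge\min\{D_{t+1},0\}-\max\{a_{t+1},0\}$, so $D_t\ge-3\Phi$ for all $t$. By (7), $R_t\ge\lambda^t-\frac32\Phi$. Substituting this in the first inequality of (9) gives $D_K\ge\lambda^K-3\Phi$.

On the other hand, solving (6) forward gives

$$D_K=\sum_t(1+2\kappa)^{K-t}a_t\le e^{2\kappa K}\Phi.$$

Hence $4e^{2\kappa K}\Phi\ge\lambda^K\ge e^{-4\kappa K}$. □

**Theorem 8:** Let $U$ be the unit ball, $m\le N\le e^{m/512}$ and $\varepsilon<1/(8m)$. Put

$$\kappa=4\sqrt{\frac{\ln(Nm)}m},\qquad K=\left\lfloor\min\Big\{\frac{\ln(1/(8m\varepsilon))}{7\kappa},\ \frac1{4\kappa^2}\Big\}\right\rfloor.$$

An algorithm that finds an $\varepsilon$-solution of every instance of (P) with probability at least $2/3$ makes at least $NK/16$ calls in the worst case.

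*Proof:* Assume $K\ge1$. The hypotheses imply $\kappa\le1/4$ and $K\le m/64$. Choose the orthonormal vectors $v_t$ and the distinct indices $i_t$ uniformly at random, and take

$$L_i(u)=-\Phi_i(mu)/(2m).$$

This is an instance of (P). Its value is $w^*=0$, because $u^*/m\in U$. We work in the coordinates of $\Phi$. There an $\varepsilon$-solution satisfies

$$\Phi\le2m\varepsilon<\tfrac14e^{-6\kappa K}.\tag{10}$$

By fixing the algorithm's random choices, it suffices to show that a deterministic algorithm with at most $NK/16$ calls succeeds with probability less than $2/3$.

Run the algorithm against a simulator with a counter $s$, initially zero. When block $i_{s+1}$ is called, the simulator first increases $s$ by one. It answers every call using only $P_s$ and the links $a_1,\dots,a_s$. Its answers therefore involve only $v_1,\dots,v_s$.

Given the simulated history and these vectors, each $v_t$ with $t>s$ is uniform on the unit sphere of their orthogonal complement. This complement has dimension at least $m/2$. By the spherical cap bound, each inequality in the definition of typicality fails with probability at most $2e^{-m\kappa^2/4}=2(Nm)^{-4}$.

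Thus, except with probability $0.05$, every queried point and the output are typical for the current value of $s$. On this event, Lemma 7(i) and (ii) show that the simulated and true runs coincide. By Lemma 7(iii) and (10), the algorithm can then succeed only if the counter reaches $K$.

Call the period during which the counter equals $s$ *stage $s$*. At its start, $i_{s+1}$ is uniform among $N-s\ge N/2$ blocks. The simulated answers do not depend on this index until the block is called. The stage therefore ends within $N/8$ calls with probability at most $1/4$.

To complete $K$ stages with $NK/16$ calls, more than $K/2$ of them must end this quickly. By Markov's inequality, this has probability at most $1/2$. The probability of success is therefore at most $0.55$. □

**Corollary 9:** There is an absolute constant $C$ with the following property. Let $m\ge C$, $N\ge m^C$ and $\exp(-\sqrt{m/\ln N})\le\varepsilon\le1/N$. Then the least worst-case number of calls needed to solve (P) on the unit ball, with probability at least $2/3$, lies between

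$$\Omega\Big(\frac{N\sqrt m\,\ln(1/\varepsilon)}{\sqrt{\ln N}}\Big)\qquad\text{and}\qquad O\big(N\sqrt m\,\ln(1/\varepsilon)\ln N\big).$$

*Proof:* The hypotheses give $\ln N\le m^{1/3}$ and $\Lambda\le3\ln(1/\varepsilon)\le3\sqrt m$. For large $C$, the additive term in Theorem 6 is at most $N$, and Theorem 8 applies. Both terms in the minimum defining $K$ are $\Omega(\sqrt{m/\ln N}\,\ln(1/\varepsilon))$. □

### 4.2 Variational Inequalities

Lemma 4 depends on the fact that the departures of convex functions from linearity cannot cancel in a sum. Monotone maps have skew-symmetric parts, which can cancel, and so can hide a matrix among all $N$ blocks. The proof below combines such a masking with the symmetrization argument of Phillips et al. (2012). The following lemma uses the conditional structure of Wishart matrices exploited by Braverman et al. (2020).

**Lemma 10:** Let $W=X^{\mathsf T}X$, where $X$ is a $d\times n$ matrix of independent standard normal entries. Suppose an algorithm adaptively requests $k\le n/2$ products of $W$ with vectors. The laws of its transcript for $d=n-1$ and $d=n$ are at total variation distance $O(\sqrt{k/n})$.

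*Proof:* We may assume that the algorithm is deterministic and that its queries are orthonormal. By rotation invariance, take the first query to be the first coordinate vector $e_1$. Decomposing the columns of $X$ along the first column and its orthogonal complement gives

$$W=zz^{\mathsf T}+\begin{pmatrix}0&0\\0&W'\end{pmatrix}.$$

Here $z_1>0$, $z_1^2$ is $\chi^2_d$, the other entries of $z$ are standard normal, and $W'$ is a matrix of the same kind with parameters $(d-1,n-1)$. All of these are independent. The answer $We_1=z_1z$ determines $z$, and later queries are equivalent to queries to $W'$.By induction, the transcript is a fixed function of independent variables $\chi^2_d,\dots,\chi^2_{d-k+1}$ and of normal variables whose law does not depend on $d$. The Hellinger affinity of $\chi^2_r$ and $\chi^2_{r+1}$ is

$$\frac{\Gamma(r/2+1/4)}{\sqrt{\Gamma(r/2)\,\Gamma(r/2+1/2)}}=1-O(1/r),$$

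since $(\ln\Gamma)''(x)=O(1/x)$ for $x\ge1/2$. Affinities multiply, so the two product laws have affinity $1-O(k/n)$. The claim follows. □

**Theorem 11:** There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ be even and $\varepsilon\le c/(Nm^7)$. There is a set $U$ as in Section 2 on which any algorithm that finds an $\varepsilon$-solution of (1) with probability at least $2/3$ needs $cNm$ calls in the worst case. This holds even if every $F_i$ is linear.

*Proof:* Let $n=m/2$, $\alpha=1/(200n)$, $M=100n^2$ and $B=200NMn$. Take

$$U=\{(x,y)\in R^n\times R^n:\ |x|^2+|y|^2\le1,\ x_1\ge\alpha\}.$$

Let $W$ be as in Lemma 10 with $d=n-1$. Let $Z_1,\dots,Z_N$ be independent symmetric matrices with independent standard normal entries on and above the diagonal, and let $\bar Z$ be their average. Define

$$A_i=W/N+M(Z_i-\bar Z),\qquad F_i(x,y)=(A_iy,\,-A_ix)/B.$$

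Each $F_i$ is skew-symmetric and hence monotone, and $\sum_iA_i=W$. In the Frobenius norm, $E\|W\|_F\le n^2$ and $E\sum_i\|A_i\|_F\le2NMn$. So, except with probability $0.01$, $|F_i|\le1$ on $U$ for all $i$.

The kernel of $W$ is a uniformly random line. Except with probability $0.01$, it contains a unit vector $v$ with $v_1\ge2\alpha$. By skew-symmetry, (1) becomes

$$L(x,y)=\min_{(x',y')\in U}\frac{y\cdot Wx'-y'\cdot Wx}{B}.$$

If $Wx\ne0$, choosing $x'=v/2$ and $y'=Wx/(2|Wx|)$ gives $L(x,y)\le-|Wx|/(2B)$. Thus an $\varepsilon$-solution provides a vector $x$ with

$$|x|\ge\alpha,\qquad|Wx|\le2B\varepsilon.\tag{11}$$

Suppose the algorithm makes at most $k$ calls. Choose a block $j$ uniformly and independently. Except with probability $0.05$, this block receives at most $20k/N$ calls.

We now simulate the algorithm using only products with $W$. Generate $A_i'=M(Z_i-\bar Z)$ for $i\ne j$, and put $A_j'=W-\sum_{i\ne j}A_i'$. A call to block $j$ then costs two products with $W$, and other calls cost none.

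Replacing $Z_j$ by $Z_j-W/M$ turns $(A_i')_i$ into $(A_i)_i$. Given $W$, this shift changes the law of $Z_j$ by at most $\|W\|_F/M$ in total variation. The joint laws of $(j,W,A')$ and $(j,W,A)$ are therefore within $0.01$.

Stop the simulation if block $j$ receives more than $20k/N$ calls, and use one further product to test (11). This procedure uses at most $40k/N+1$ products. It finds a vector satisfying (11) with probability at least $2/3-0.08>0.58$.

Now run the same procedure with $d=n$. The distance from a column of $X$ to the span of the others is the absolute value of a standard normal variable. Except with probability $0.01$, all $n$ of these distances exceed $1/(100n)$. In that case the least singular value of $X$ is at least $1/(100n^{3/2})$, so $|Wx|\ge10^{-4}n^{-3}|x|$ for every $x$. For small $c$, this excludes (11).

The two transcripts are thus at total variation distance greater than $1/2$. Lemma 10 gives $40k/N+1=\Omega(n)$, as required. □

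## 5. CONCLUSION

This paper measures how much subproblem work can be avoided in a maximin problem with many black box blocks. In the range of Corollary 9, which covers Lagrangian duals and Benders decomposition, the optimal number of solutions per block is $\sqrt m\ln(1/\varepsilon)$ up to powers of $\ln N$. For monotone VIs at the accuracy of Theorem 11, order $m$ evaluations per block remain necessary. Both statements apply, for example, when $N$ is a large fixed power of $m$ and $\varepsilon=1/(Nm^8)$. MPs and VIs therefore have different complexities when blocks may be called separately, although the same cutting plane bound applies to both.

The results concern worst-case numbers of calls. The polynomial overhead in Theorem 6 has not been optimized, and no computational advantage is claimed for moderate $N$. The algorithm returns the linking variables $u$; recovery of a primal solution is not treated. It remains to determine the complexity when $N$ is a small power of $m$, and whether a deterministic algorithm can attain the square root.
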